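# Quantized Consensus ADMM Settles on Two Adjacent Levels: A Sharp Step-Size Threshold and a Polynomial Time Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Chen proved that consensus ADMM with a bounded quantizer (BQ-CADMM) either converges or cycles. For cycles they bounded only the error of the average over a period, and their bound depends on the quantizer range. This paper bounds the iterates themselves. Let $\rho$ be the step size and $d_{\max}$ the largest degree. If $\rho d_{\max}\le 1/2$, then for arbitrary data, after polynomially many iterations, all outputs stay in one pair of adjacent quantization levels. Every single output then obeys the tight error bound previously known for convergent runs. The constant $1/2$ is optimal, since both conclusions fail on suitable networks with $\rho d_{\max}$ arbitrarily close to it. We also show that, for every step size, the period average obeys the same bound regardless of the quantizer range.

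## I. Introduction

In distributed average consensus, the agents of a network compute the mean of their data by exchanging messages with their neighbors. Digital links carry finitely many bits per round, and in inference problems no bound on the data is known in advance. Zhu and Chen [1] handle both constraints by placing a saturating uniform quantizer inside the alternating direction method of multipliers (ADMM). Their algorithm, BQ-CADMM, need not converge. It therefore matters how far its outputs can swing, and when an agent may safely stop.

*Literature review on quantized consensus:* Agreement on two adjacent levels is the goal set in [5], where it is achieved by randomized gossip. For synchronous weighted averaging, [6] bounds the convergence time when states are rounded down, and [7] proves that an average-preserving scheme converges or cycles near the mean. A continuous-time scheme with hysteretic quantizers, which can also cycle, is studied in [8].

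For ADMM with an unbounded quantizer, an initial claim of convergence in logarithmic time (see also [3]) was replaced, in the corrected version of [2], by a convergence-or-cycle alternative. The main theorem of [1] extends this alternative to bounded quantizers. For a quantizer with only two levels, [4] shows that cycling requires the mean to be near the threshold. Recent schemes such as [9] change the algorithm by running a quantized averaging protocol inside each iteration.

The theorem of [1] leaves three gaps. It does not bound the amplitude of a cycle, although each node used only two consecutive levels in all the simulations there. Its time bound is exponential in the number of nodes. Its error bound for cycles grows with the quantizer range.

*Summary of contributions:* We study the unmodified algorithm, with resolution $\Delta$, on a network with $n$ nodes and $m$ edges.

- If $\rho d_{\max}\le1/2$, then after polynomially many iterations all outputs stay in a common pair of adjacent levels. Each is within $(1+4\rho m/n)\Delta/2$ of the mean projected onto the quantizer range (Theorem 2). This holds whether or not the run converges.
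- The constant $1/2$ cannot be increased (Theorem 3). In particular, the two-level behavior observed in [1] is not universal.
- For every $\rho>0$, the period average of a cycle obeys the same error bound (Theorem 4).

The main new tool is an inequality for pairs of integer sequences (Lemma 4). It uses the play operator of hysteresis theory [12], run backward in time. Testing a feedback loop against a sequence adapted to its nonlinearity is the idea behind multiplier methods such as [13]. We also use the standard ADMM energy [10], and the comparison of cumulative outputs that Tardos used for chip-firing [11].

*Organization of the paper:* Section II recalls the algorithm and the known results. Section III proves the main theorem. Section IV treats larger step sizes, and Section V concludes. Two combinatorial lemmas are proved in the Appendix.

*Notations:* We write $\mathbf 1$ for the all-one vector, $a_\pm=\max\{\pm a,0\}$, and $\|x\|_G^2=x^TGx$. The pseudoinverse of $G$ is $G^\dagger$. Vector inequalities are entrywise, and all constants hidden in $O(\cdot)$ are absolute.

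## II. Consensus ADMM with Bounded Quantization

### A. Network Model

The network is a connected simple undirected graph with $n\ge2$ nodes and $m$ edges. Node $i$ has degree $d_i$ and holds $r_i\in\mathbb R$. The mean of the data is $\bar r$.

Let $A$ be the adjacency matrix, $W=\operatorname{diag}(d_i)$ and $L_\pm=W\pm A$. Both $L_+$ and $L_-$ are positive semidefinite. The kernel of $L_-$ is spanned by $\mathbf 1$, and its other eigenvalues are at least $1/n^2$ [14].

### B. BQ-CADMM

Let $L$ be a positive multiple of $\Delta$, and let $\mathcal T$ be the projection onto $[-L,L]$. The quantizer $\mathcal Q_b$ applies $\mathcal T$ and then rounds to the nearest multiple of $\Delta$, with ties rounded down. Its values are called *levels*. With $q^k=\mathcal Q_b(x^k)$ and $x^0=\alpha^0=0$, BQ-CADMM is

$$
(I+2\rho W)x^{k+1}=\rho L_+q^k-\alpha^k+r,\qquad \alpha^{k+1}=\alpha^k+\rho L_-q^{k+1}. \tag{1}
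$$

We put

$$
\gamma_i=\rho d_i,\qquad \bar\gamma=\frac{2\rho m}{n},\qquad \mathcal E=\Big(1+\frac{4\rho m}{n}\Big)\frac\Delta2,\qquad R=L+\max_i|r_i|. \tag{2}
$$

**Theorem 1** ([1, Theorem 2]). *After finitely many iterations, one of the following holds.*

- *All outputs equal a fixed level $x_Q^*$, and $|x_Q^*-\mathcal T(\bar r)|\le\mathcal E$.*
- *The iteration cycles with period at least $2$. All nodes have the same average output $\bar x_Q^*$ over a period, and*
$$|\bar x_Q^*-\bar r|\le\Big(1+\frac{4\rho m}n\Big)\Gamma_0,\qquad \Gamma_0=\max\Big\{\frac\Delta2,\frac{4\rho nL}{1+2\rho n}\Big\}.$$

**Lemma 1** ([1, Lemma 2]). *For all $i$ and $k$, $|\alpha_i^k|\le(1+6\gamma_i)L+|r_i|$.*

By scaling, **we take $\Delta=1$ in all remaining lemmas and in all proofs**. Then $\mathcal E=\frac12+\bar\gamma$. The vector $g^k=q^k+(I+2\rho W)(x^k-q^k)$ satisfies

$$
g_i^k\le q_i^k+\tfrac12+\gamma_i\ \text{ if }q_i^k<L,\qquad g_i^k\ge q_i^k-\tfrac12-\gamma_i\ \text{ if }q_i^k>-L. \tag{3}
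$$

The usual ADMM energy identity takes the following form.

**Lemma 2.** *Let $c\in\mathbb R$, and let $\omega\in\mathbb R^n$ have mean $\bar r$. Define*

$$
\Phi^k=\frac\rho2\|q^k-c\mathbf 1\|_{L_+}^2+\frac1{2\rho}\|\alpha^k-r+\omega\|_{L_-^\dagger}^2,\qquad H^k=\|q^k-q^{k-1}\|_{L_+}^2+\|q^k\|_{L_-}^2 .
$$

*Then, for $k\ge1$,*

$$
\Phi^{k-1}-\Phi^k=(q^k-c\mathbf 1)^T(g^k-\omega)+\frac\rho2H^k. \tag{4}
$$

*Moreover, either $H^k\ge1$ or the iterates are constant from time $k$ on.*

*Proof.* By (1),
$$g^k-\omega=-(\alpha^k-r+\omega)-\rho L_+(q^k-q^{k-1}).$$
The vector $\alpha^k-r+\omega$ is orthogonal to $\mathbf 1$, and $\rho L_-(q^k-c\mathbf 1)=\alpha^k-\alpha^{k-1}$. Take the inner product with $q^k-c\mathbf 1$ and apply $2a^TG(a-b)=\|a\|_G^2-\|b\|_G^2+\|a-b\|_G^2$ to both terms. This gives (4).

The number $H^k$ is a nonnegative integer. If it is zero, then $\alpha^k=\alpha^{k-1}$ and $L_+q^k=L_+q^{k-1}$. Hence $x^{k+1}=x^k$ and $\alpha^{k+1}=\alpha^k$. ∎

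## III. Confinement to Two Adjacent Levels

### A. Reformulation and Test Sequences

Set $w^0=r$ and $w^k=r-\alpha^{k-1}$ for $k\ge1$, and let $z_i^k=(1+2\gamma_i)x_i^k$. Then (1) reads

$$
w^{k+1}=w^k-\rho L_-q^k,\qquad z^{k+1}=w^k+2\rho Aq^k. \tag{5}
$$

Define $\xi_i^k=w_i^k-2\gamma_iq_i^k$ and $e_i^k=z_i^k-4\gamma_iq_i^k$. For $k\ge1$, the numbers $z_i^k,\xi_i^k,e_i^k$ lie in $r_i+\rho\mathbb Z$, and (5) gives

$$
\xi_i^k=\tfrac12(\xi_i^{k-1}+e_i^k),\qquad e_i^k=4\gamma_i(x_i^k-q_i^k)+(1-2\gamma_i)x_i^k, \tag{6}
$$

$$
q^{k-1}\le\ell\mathbf 1\ \Longrightarrow\ z_i^k\le\xi_i^{k-1}+4\gamma_i\ell . \tag{7}
$$

Implication (7) also holds with both inequalities reversed. The step-size threshold comes from the sign of $1-2\gamma_i$ in (6). If $\rho d_{\max}\le1/2$, Lemma 1 gives $|\alpha_i^k|,|w_i^k|\le4R$ and $|\xi_i^k|\le5R$.

We need a measure of motion that ignores oscillation between two adjacent levels. Let $(p^k)_{k\in\mathbb Z}$ be a finitely supported integer sequence. Put $v^k=\frac12$ for all large $k$. Going backward in time, let $v^k$ be the projection of $v^{k+1}$ onto $[p^k-\frac12,p^k+\frac12]$. Define

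$$
\eta^k=v^k-v^{k+1},\qquad
\chi^k=\begin{cases}\operatorname{sgn}\eta^k,&\eta^k(p^k-p^{k-1})>0,\\0,&\text{otherwise,}\end{cases}
$$

$$
\tau^k=\sum_{j\ge k}2^{k-j-1}(\eta^j-\chi^j),\qquad \zeta^k=\tau^k+\chi^k. \tag{8}
$$

We always have $p^k-v^k=\pm\frac12$, and the sign is that of $\eta^k$ when $\eta^k\ne0$. On an interval where $\eta$ vanishes, $p$ takes at most two values, and they are adjacent. We say that $p$ has a *peak* at $k$ if $\chi^k\neq0$.

**Lemma 3.** $\ \sum_k\zeta^kp^k\ge\frac12\sum_k|\zeta^k|$.

**Lemma 4.** *Let $p$ and $\tilde p$ be finitely supported integer sequences, and mark the quantities derived from $\tilde p$ by a tilde. Put $D^k=p^k-\tilde p^k$, $\delta^k=v^k-\tilde v^k$, and*

$$
\begin{aligned}
B^k&=(\eta^k)^2-|\eta^k|+2\chi^{k+1}(p^{k+1}-p^k),\\
S^k&=D^k(\delta^{k+1}+\chi^{k+1}-\tilde\chi^{k+1})+B^k+\tilde B^k.
\end{aligned} \tag{9}
$$

*Then $\sum_kS^k\ge0$.*

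Both lemmas are proved in the Appendix. We apply the first at each node and the second on each edge.

**Lemma 5.** *Suppose $\rho d_{\max}\le1/2$, and fix $K\ge1$. For each node $i$, form (8) from the sequence that equals $q_i^k$ for $1\le k\le K$ and is zero elsewhere. Then, uniformly in $K$,*

$$
\sum_{i=1}^n\sum_{k=1}^K|\eta_i^k|=O(nL^2R/\rho).
$$

*Proof.* Fix a node $i$ and omit its subscript. Unmarked sums run over $1\le k\le K$. We have $|v^k|\le L-\frac12$ and $|\eta^k|,|\tau^k|\le2L$. Also $\sum|\zeta^k|\le\sum|\eta^k|$ by (8). Since $\zeta^k=(v^k-\tau^k)-(v^{k+1}-\tau^{k+1})$, we have $\sum\zeta^k=O(L)$.

We estimate in two ways the quantity

$$
\Sigma_i=\sum\big[\eta^k\xi^k+\chi^k(\xi^k-\xi^{k-1})\big]
=\sum\big[(\eta^k-\chi^k)\xi^k+\chi^ke^k\big]
=\sum\zeta^ke^k+\tau^1r_i, \tag{10}
$$

where the equalities follow from (6).

*A margin in the quantizer.* For $-L-1\le\ell\le L$, let $\theta_\ell$ be the largest integer with $r_i+\rho\theta_\ell\le(1+2\gamma)(\ell+\frac12)$. Since $(1+2\gamma)/\rho\ge4d$, we have $\theta_{\ell+1}-\theta_\ell\ge4d$. Maximize $t\ge0$ over $(s,y_0,t)$ subject to

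$$
s\ge4d,\qquad \theta_\ell+t\le s\ell+y_0\le\theta_\ell+1-t\quad(-L-1\le\ell\le L).
$$

The feasible set is a bounded polytope. A positive $t$ is feasible: take $s=(1+2\gamma)/\rho$ and $y_0$ slightly above $s/2-r_i/\rho$. At an optimal vertex, Cramer's rule expresses $t$ as a positive integer divided by a determinant of size at most $6(L+1)$. Hence $t\ge1/(12L)$. Fix such a vertex.

Write $z^k=r_i+\rho y^k+o^k$, where $y^k$ is the projection of the integer $(z^k-r_i)/\rho$ onto $[\theta_{-L-1}+1,\theta_L]$. We call $o^k$ the overload. Since $\theta_{q^k-1}+1\le y^k\le\theta_{q^k}$, we get

$$
e^k=c_0+c_1q^k+\varepsilon^k+o^k,\qquad |\varepsilon^k|\le2\gamma+\tfrac12c_1-\rho t,
$$

where $c_1=\rho s-4\gamma\ge0$ and $c_0=r_i+\rho(y_0-s/2)$. The constraints for $\ell=-1,0$ give $|c_0|\le\rho$. Lemma 3 now yields

$$
\sum\zeta^k(e^k-o^k)\ge-(2\gamma-\rho t)\sum|\eta^k|-O(L).
$$

*The overload.* Let $\bar e=r_i+\rho\theta_L-4\gamma L$, which is nonnegative. If $q^k<L$, then $o_+^k=0$, and $e^k\le\bar e$ by the spacing of the $\theta_\ell$. If $q^k=L$, then $o_+^k=(e^k-\bar e)_+$, and $e^k\le\xi^{k-1}$ by (7).

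Put $\hat o^0=0$ and $\hat o^k=\frac12(\hat o^{k-1}+o_+^k)$. Let $\nu(k)$ count the times $1\le j\le k$ with $q^j<L$. By (6) and induction, each of $(\xi^k-\bar e)_+$, $o_+^k$ and $\hat o^k$ is at most $|r_i|2^{-\nu(k)}$. Now

$$
\sum\zeta^ko_+^k=\sum\big[(\eta^k-\chi^k)\hat o^k+\chi^ko_+^k\big].
$$

A term on the right can be negative only if $\eta^k<0$, which forces $q^k<L$. Such times have distinct positive values of $\nu(k)$, so the sum is at least $-2L|r_i|$. The mirror argument handles the overload at $-L$. Thus

$$
\Sigma_i+2\gamma_i\sum|\eta_i^k|\ge\frac{\rho}{12L}\sum|\eta_i^k|-O(LR). \tag{11}
$$

*Summation over the network.* Summation by parts and the identity $\eta^kq^k=\eta^kv^k+\frac12|\eta^k|$ give

$$
\sum\eta^kw^k=\sum v^{k+1}(w^{k+1}-w^k)+O(LR),\qquad
2\sum\eta^kq^k=\sum\big[(\eta^k)^2+|\eta^k|\big]+O(L^2).
$$

Substitute $\xi=w-2\gamma q$ and (5) into the first expression in (10):

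$$
\Sigma_i+2\gamma_i\sum|\eta_i^k|
=-\rho\sum_{k=0}^K\Big[(v_i^{k+1}+\chi_i^{k+1})(L_-q^k)_i+d_iB_i^k\Big]+O(LR). \tag{12}
$$

Summed over $i$, the bracket equals the sum over all edges of the term $S^k$ formed from the two endpoint sequences. These terms vanish outside $0\le k\le K$. By Lemma 4, the sum of (12) over $i$ is therefore at most $O(nLR)$. Comparison with (11) finishes the proof. ∎

### B. Main Result

**Theorem 2.** *Suppose $\rho d_{\max}\le1/2$. For arbitrary data there are a level $\ell$ and a time*

$$
k_1=O\!\left(\frac{n^4L^2R^2}{\rho^2\Delta^4}\right)
$$

*such that, for every node $i$ and every $k\ge k_1$,*

$$
\mathcal Q_b(x_i^k)\in\{\ell,\ell+\Delta\}
\qquad\text{and}\qquad
\big|\mathcal Q_b(x_i^k)-\mathcal T(\bar r)\big|\le\Big(1+\frac{4\rho m}n\Big)\frac\Delta2. \tag{13}
$$

*Proof.* Let $U=8n^2R/\rho$. Apply Lemma 5 with a sufficiently large $K=O(n^4L^2R^2/\rho^2)$. Then $[1,K]$ contains an interval $\mathcal I$ of at least $2nU+2$ consecutive times on which every $\eta_i^k$ vanishes. On $\mathcal I$, each $v_i^k$ is a constant $v_i$, and $q_i^k=v_i\pm\frac12$.

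*Case 1: the $v_i$ are not all equal.* Choose nodes $i,j$ and an integer $c$ with $v_j<c<v_i$. Put $u=\sum_{k\in\mathcal I}(q^k-c\mathbf 1)$. The vector $\rho L_-u$ is a difference of two multiplier vectors, so its $\ell_1$ norm is at most $8nR$.

The sum of the entries of $L_-u$ over a superlevel set of $u$ is the total drop of $u$ along the edges leaving that set. Hence $u$ changes by at most $8nR/\rho$ along any edge, and any two entries differ by at most $U$. Since $u_j\le0\le u_i$, all entries have absolute value at most $U$.

No coordinate of $q^k-c\mathbf 1$ takes both signs on $\mathcal I$. So $q^k\ne c\mathbf 1$ for at most $nU$ times in $\mathcal I$. There are therefore two consecutive times with $q^k=c\mathbf 1$. The iteration has then converged, and (13) follows from Theorem 1.

*Case 2: all $v_i$ equal $\ell+\frac12$.* All outputs on $\mathcal I$ lie in $\{\ell,\ell+1\}$. We show that this persists.

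Let $h=\ell+1$. If $h=L$, no output can exceed $h$. Otherwise put $E_i=2\gamma_i+(1-2\gamma_i)(h+\frac12)$. By (6), $q_i^k\le h$ implies $e_i^k\le E_i$. Thus, on $\mathcal I$, the variable $\xi_i$ strictly decreases while it exceeds $E_i$, and it cannot return above $E_i$.

Each decrease is at least $\rho$, and $|\xi_i|\le5R$. Hence $\xi_i\le E_i$ for all $i$ at the end of $\mathcal I$. At the next step, (7) gives

$$
z_i\le E_i+4\gamma_ih=(1+2\gamma_i)(h+\tfrac12).
$$

So $q_i\le h$ and $\xi_i\le E_i$ again, and by induction forever. The mirror argument, with strict inequalities because ties are rounded down, shows that $q_i\ge\ell$ forever.

*The error in Case 2.* If $\ell+1-\mathcal E\le\bar r\le\ell+\mathcal E$, both levels are within $\mathcal E$ of $\bar r$, and hence of $\mathcal T(\bar r)$.

If $\bar r>\ell+\mathcal E$, apply Lemma 2 with $c=\ell+1$ and $\omega_i=\bar r+\gamma_i-\bar\gamma$. By (3), $q_i^k=\ell$ implies $g_i^k<\omega_i$. So the inner product in (4) is nonnegative for $k>K$. The iteration then converges within

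$$
1+2\Phi^K/\rho=O(n^3R^2/\rho^2)
$$

further steps, and Theorem 1 applies. If $\bar r<\ell+1-\mathcal E$, use $c=\ell$ and $\omega_i=\bar r-\gamma_i+\bar\gamma$ in the same way. ∎

**Remark 1.** The error bound in (13) is attained on every network. For $r_i=(1+2\gamma_i)\Delta/2$, all outputs remain zero, while $\bar r=\mathcal E\le L$.

**Remark 2.** With the unbounded quantizer of [2], trajectories are eventually periodic and hence bounded. Taking $L$ large shows that (13) eventually holds there too, with $\bar r$ in place of $\mathcal T(\bar r)$, for runs started from zero with $\rho d_{\max}\le1/2$.

The step size can be chosen from an upper bound on $n$ alone, because $2m/n\le d_{\max}\le n-1$.

**Corollary 1.** *Let $0<\epsilon\le1/2$ and $\rho\le\epsilon/(n-1)$. Suppose each agent reports its output from any iteration after $k_1$, possibly a different iteration for each agent. Then the reports differ by at most $\Delta$, and each is within $(\frac12+\epsilon)\Delta$ of $\mathcal T(\bar r)$.*

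## IV. Algorithm Parameter

### A. Sharpness of the Threshold

A densely connected group of nodes with equal data behaves like a relay with hysteresis, the mechanism behind the cycles in [8]. We arrange such groups in a ring that carries a positive and a negative pulse at the same time.

**Theorem 3.** *For every $\kappa>1/2$ there are a connected network, a step size with $\rho d_{\max}<\kappa$, and data with $\bar r=0$, with the following property. For every $L$, BQ-CADMM enters a cycle in which some nodes output all of $-\Delta$, $0$ and $\Delta$, although $\mathcal E<\Delta$. Thus both assertions in (13) fail for every choice of $k_1$.*

*Proof.* *The network.* Let $N$ be a large integer and $J=N^2+1$. The nodes form classes indexed modulo $4J$. Link $i$ joins classes $i$ and $i+1$. It has a weight $c_i$ and lags $a_i,b_i$, all $J$-periodic in $i$:

$$
(c_0,a_0,b_0)=(1,\ N^4,\ N^4+N^3-2N^2),\qquad (c_i,a_i,b_i)=(3N(N+i),\ N,\ 2)\quad(1\le i<J).
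$$

Over $J$ consecutive links, each kind of lag sums to $\Pi=N^4+N^3$. Define

$$
\begin{gathered}
2V_i=(b_{i-1}+1)c_{i-1}+a_ic_i,\qquad 2\Theta_i=2V_i+a_{i-1}c_{i-1}-b_ic_i,\\
\gamma_i=\frac{V_i}{2\Theta_i-2V_i},\qquad M_i^*=\Theta_i-(a_{i-1}+\tfrac12)c_{i-1}.
\end{gathered} \tag{14}
$$

As $N\to\infty$, $\gamma_i\to1/4$ when $J$ divides $i$, and $\gamma_i\to1/2$ uniformly for all other $i$. Fix $N$ so large that every $\gamma_i<\kappa$ and

$$
3(c_{i-1}+c_i)\le2V_i,\qquad \Theta_i>V_i+1,\qquad M_i^*-c_i>-\Theta_i. \tag{15}
$$

The last condition says that $(b_{i-1}+\frac12)c_{i-1}+(a_i-b_i-1)c_i>0$. When $J$ divides $i$, this expression is $6.5N^3+O(N^2)$. Otherwise both of its terms are positive.

Give each node of class $i$ degree $d_i=\gamma_i/\rho$. It has $d_ic_{i-1}/V_i$ neighbors in class $i-1$, has $d_ic_i/V_i$ neighbors in class $i+1$, and has the rest in its own class. These numbers are integers whenever $1/\rho$ is a multiple of a suitable fixed integer. By (15), at least $d_i/3$ neighbors lie in the node's own class.

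Take class sizes proportional to $V_i/d_i$, even and sufficiently large. The edge counts between adjacent classes then match. So the network can be built from connected regular graphs inside the classes and biregular graphs between them.

With equal data within each class, all nodes of a class move together. Put $M_i^k=V_iw_i^k/\gamma_i$ and $Z_i^k=2\Theta_ix_i^k$. Then (5) becomes

$$
\begin{gathered}
M_i^{k+1}=M_i^k+F_i^k,\qquad Z_i^k=2V_iq_i^{k-1}+M_i^k+F_i^{k-1},\\
F_i^k=c_{i-1}(q_{i-1}^k-q_i^k)+c_i(q_{i+1}^k-q_i^k).
\end{gathered} \tag{16}
$$

The output is $0$ if $|Z_i^k|<\Theta_i$, and it is $\operatorname{sgn}Z_i^k$ if $\Theta_i<|Z_i^k|<3\Theta_i$.

*The cycle.* For $i\in\mathbb Z$ define $s_{i+1}=s_i+a_i$ and $t_{i+1}=t_i+b_i$, with $s_1=t_0=2$. Then $s_{i+1}\le t_i$, with equality when $J$ divides $i$. Consider the following schedule. For every $i\in\mathbb Z$, at the times $s_i\le k<t_i$, class $i$ outputs $1$ and class $i+2J$ outputs $-1$. All other outputs are $0$.

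Each class sees pulses of alternating sign, $2\Pi$ steps apart. They do not interact, because $t_{i+1}-s_{i-1}<2\Pi-2$. We check a positive pulse at class $i$, starting from $M_i=M_i^*$.

1. For $a_{i-1}\ge2$ steps the class gains $c_{i-1}$ per step, reaching $M_i^{s_i}=\Theta_i-\frac12c_{i-1}$. Hence $-\Theta_i<Z_i^k\le\Theta_i-\frac12c_{i-1}$ for $k<s_i$, and $Z_i^{s_i}=\Theta_i+\frac12c_{i-1}$. The class switches on at $s_i$.

2. While on, it loses $a_ic_i+b_{i-1}c_{i-1}$ in total, so $M_i^{t_i}=\Theta_i-2V_i+\frac12c_{i-1}$.

   The loss in any step but the last is at most the total loss in the later steps. Indeed, the loss per step can decrease only at time $s_{i+1}$. If $i\equiv0\pmod J$, the class is already off by then. If $i\equiv1$, the required inequality is $1+c_1\le b_0-N$. Otherwise it is $c_i\le2c_{i-1}$. Both hold for large $N$.

   By (16), it follows that $\Theta_i+\frac12c_{i-1}\le Z_i^k\le\Theta_i+2V_i<3\Theta_i$ for $s_i<k<t_i$. The last loss lies between $c_{i-1}$ and $c_{i-1}+c_i$, so $-\Theta_i<Z_i^{t_i}\le\Theta_i-\frac12c_{i-1}$. The class switches off at $t_i$.

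3. It then gains $c_i$ per step for $b_i$ steps and comes to rest at $-M_i^*$, by (14). Throughout, (15) gives
$$-\Theta_i<\Theta_i-2V_i<Z_i^k\le-M_i^*+c_i<\Theta_i.$$

The next pulse is negative and is the mirror image of this one. So the schedule is a periodic solution of (16), and every threshold comparison is strict.

*Starting from zero.* Since $q^0=0$, we have $Z^1=M^1$, and the data determine $M^1$ freely. Take $M^1$ to be the periodic solution's value of $M^2$, with $1$ added at classes $1$ and $J$ and $1$ subtracted at classes $0$ and $J+1$. Make the opposite changes at the antipodal classes. Antipodal classes have opposite data, so $\bar r=0$.

We claim that the outputs follow the schedule with two changes. At time $1$, only class $1$ and its antipode are on. In their first pulse, classes $1,\dots,J$ and their antipodes switch on one step early. Up to the antipodal symmetry, only four classes see different lags or initial values.

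- Class $1$ has $Z_1^1=\Theta_1+\frac12$, so it switches on. It loses its extra unit to class $0$ during the extra step.
- Class $0$ starts off, at $M_0^{t_0}-1>-\Theta_0$, and regains the missing unit from class $1$.
- Class $J$ carries one extra unit. This does not change the comparisons in step 1, since $c_{J-1}>2$. It loses the unit during its extra step.
- Class $J+1$ starts at $M_{J+1}^*-1>-\Theta_{J+1}$ and gains for one extra step.

Steps 1–3 thus remain valid, and after the first pulse the trajectory coincides with the periodic solution.

*Making $\mathcal E<1$.* Attach a long path with zero data to one node. That node's cumulative output is $O(\Pi)$ at all times. As long as the schedule is followed and the path outputs zero, the new edge changes the $x$-values at its endpoints by $O(\rho\Pi)$.

The margins in the comparisons above do not depend on $\rho$. So, for small $\rho$, induction on time shows that all old outputs are unchanged and that the path outputs zero. We still have $\bar r=0$ and $\rho d_{\max}<\kappa$. As the path grows, $m/n\to1$ and $\mathcal E\to\frac12+2\rho<1$. ∎

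### B. Consensus Error for Arbitrary Step Size

Beyond the threshold, individual outputs can violate the error bound. The period average cannot.

**Theorem 4.** *For every $\rho>0$ and every $L$, a cycle of BQ-CADMM satisfies*

$$
|\bar x_Q^*-\bar r|<\Big(1+\frac{4\rho m}n\Big)\frac\Delta2 .
$$

*Proof.* Apply Lemma 2 with $c=L$ and $\omega_i=\bar r+\gamma_i-\bar\gamma$. By (3),

$$
(q_i^k-L)(g_i^k-\omega_i)\ge(q_i^k-L)(q_i^k+\mathcal E-\bar r).
$$

Sum (4) over a period. The left side vanishes and every $H^k$ is positive. So the convex function $q\mapsto(q-L)(q+\mathcal E-\bar r)$ has negative average over the nodes and the period. By Jensen's inequality it is negative at $\bar x_Q^*$. Since $\bar x_Q^*\le L$, we get $\bar x_Q^*>\bar r-\mathcal E$. The choice $c=-L$, $\omega_i=\bar r-\gamma_i+\bar\gamma$ gives the other side. ∎

**Remark 3.** Theorem 4 replaces $\Gamma_0$ by $\Delta/2$ in Theorem 1. The bound of [1] reaches this value only when $\rho\le\Delta/(n(8L-2\Delta))$.

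## V. Conclusion and Discussion

The condition $\rho d_{\max}\le1/2$ confines BQ-CADMM to two adjacent levels in polynomial time, and no larger constant does so on all networks. Under this condition, every later output of a cycling run meets the tight error bound of a convergent run. An agent therefore needs neither to detect a cycle nor to average over it. For every step size, saturation does not worsen the error bound for the period average.

The time $k_1$ measures entry into the two levels, not entry into the eventual cycle, and we have not optimized its exponents. Theorem 3 is a worst-case statement, so particular families of graphs may allow larger step sizes. The largest possible amplitude of a cycle when $\rho d_{\max}>1/2$ remains open.

## Appendix

### Proof of Lemma 3

By (8), $\tau^{k+1}=2\tau^k-\eta^k+\chi^k$. Hence $\mu^k=v^k-\tau^k$ satisfies $\mu^k-\mu^{k+1}=\zeta^k$. Since $(\mu^k)^2\to\frac14$ as $k\to\pm\infty$, we have $\sum\zeta^k\mu^k=\frac12\sum(\zeta^k)^2$. Therefore

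$$
\sum_k\Big(\zeta^kp^k-\tfrac12|\zeta^k|\Big)=\sum_kG^k,\qquad
G^k=\tfrac12(\zeta^k)^2+\zeta^k\tau^k+\zeta^k(p^k-v^k)-\tfrac12|\zeta^k|.
$$

Let $\Psi(t)=\max\{t-t^2/2,\ t/2\}$, which is increasing on $[0,\infty)$. Since $\tau^k\to0$ at both ends, it suffices to prove

$$
G^k\ge\Psi(|\tau^k|)-\Psi(|\tau^{k+1}|). \tag{17}
$$

By symmetry assume $p^k-v^k=\frac12$. Then $\eta^k\ge\chi^k\ge0$, so $\tau^{k+1}\le2\tau^k$. Write $t=|\tau^k|$.

*Case $\tau^k<0$.* Here $|\tau^{k+1}|\ge2t$, so the right side of (17) is at most $\Psi(t)-\Psi(2t)$. In each column of the following table, both values of $G^k$ are at least the last entry.

| | $t\le\frac12$ | $\frac12\le t\le1$ | $t\ge1$ |
|---|---|---|---|
| $G^k$ if $\chi^k=0$ | $\frac32t^2-t$ | $\frac32t^2-t$ | $\frac32t^2-t$ |
| $G^k$ if $\chi^k=1$ | $\frac32t^2-2t+\frac12$ | $\frac32t^2-2t+\frac12$ | $\frac32(t-1)^2$ |
| $\Psi(t)-\Psi(2t)$ | $\frac32t^2-t$ | $-\frac12t^2$ | $-\frac12t$ |

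*Case $\tau^k\ge0$.* If $\chi^k=1$, then $G^k\ge2t\ge\Psi(t)$. Otherwise $G^k=\frac32t^2$, and there are three possibilities.

- If $\eta^k=0$, then $\tau^{k+1}=2t$, and the right side of (17) is nonpositive.
- If $t\ge\frac12$, then $\frac32t^2\ge\Psi(t)$.
- If $\eta^k\ge1$ and $t<\frac12$, then $|\tau^{k+1}|\ge1-2t$, and $\Psi(t)-\Psi(1-2t)=\frac32t^2+t-\frac12\le G^k$. ∎

### Proof of Lemma 4

*A bound for one term.* Fix $k$, and put

$$
f=p^k-v^{k+1},\qquad u=|f-\chi^{k+1}|-\tfrac12,\qquad \varphi=\delta^{k+1}+\chi^{k+1}-\tilde\chi^{k+1}.
$$

Define $\tilde f$ and $\tilde u$ likewise. Then $u$ is a nonnegative integer, $|\eta^k|=|f|-\frac12$, and $D^k=\delta^{k+1}+f-\tilde f$.

If $\chi^{k+1}=0$, then $u=|\eta^k|$. If $\chi^{k+1}=1$, then $p^{k+1}=v^{k+1}+\frac12$, so $u=\frac12-f=p^{k+1}-p^k\ge1$ and $|\eta^k|=u-1$. The case $\chi^{k+1}=-1$ is symmetric. In all cases,

$$
B^k=u(u-1)+2|\chi^{k+1}|\ge0.
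$$

Since $|D^k-\varphi|\le u+\tilde u+1$,

$$
D^k\varphi\ge-\tfrac14(u+\tilde u+1)^2\ge-\tfrac12u(u+1)-\tfrac12\tilde u(\tilde u+1)-\tfrac14 .
$$

The final $\frac14$ can be dropped by integrality. As $u(u-3)/2\ge-1$ for integers $u$, we obtain

$$
S^k\ge-2+2|\chi^{k+1}|+2|\tilde\chi^{k+1}|. \tag{18}
$$

*Terms that precede an approach.* Say that $p$ *approaches* at time $t$ if $\eta^t\delta^t>0$, and that $\tilde p$ approaches if $\tilde\eta^t\delta^t<0$. Suppose at least one sequence approaches at time $k+1$. We claim:

- (a) $S^k\ge0$.
- (b) If $\delta^k\delta^{k+1}>0$, then $S^k\ge\min\{2,|\delta^{k+1}|\}$.
- (c) If both sequences approach and $|\delta^{k+1}|=1$, then $S^k\ge2$.

These local statements are invariant under exchanging the two sequences and under reversing all signs. So assume $\delta:=\delta^{k+1}>0$. We distinguish the number of peaks at time $k+1$.

*Two peaks.* All three claims follow from (18).

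*One peak.* Claim (a) follows from (18). In (b), $D^k\ge\delta^k-1\ge0$ and $\varphi\ge\delta-1\ge0$, so $S^k\ge B^k+\tilde B^k\ge2$.

In (c), we may assume that $p$ has the peak, so $\chi^{k+1}=1$ and $\varphi=2$. Since $\tilde p$ approaches without a peak, $\tilde f\le-\frac12$. Thus $D^k\ge2-u$, and $S^k\ge u^2-3u+6\ge2$.

*No peak.* We may assume that $p$ approaches. Then $p^k\ge p^{k+1}=v^{k+1}+\frac12$, so $f\ge\frac12$ and $v^k=p^k-\frac12$. Hence $D^k\ge\delta-\tilde u$, and

$$
S^k\ge\delta(\delta-\tilde u)+\tilde u(\tilde u-1)\ge0.
$$

The last inequality is clear for $\tilde u\le1$. For $\tilde u\ge2$, the expression is at least $\frac34\tilde u^2-\tilde u$. This proves (a).

In (b), $D^k\ge\delta^k\ge1$, so $S^k\ge\delta$. In (c), also $\tilde f\le-\frac12$, so $S^k\ge D^k\ge2$.

*Paying for the negative terms.* Call a maximal interval on which $\delta$ has constant nonzero sign a *run*. Every run contains an approach, because $\delta^k=0$ for large $k$.

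Suppose $S^k<0$. By (18), there is no peak at $k+1$ and $S^k\ge-2$. Moreover $D^k\delta^{k+1}<0$. Since $|D^k-\delta^k|\le1$, a run begins at $k+1$.

Let $t$ be the first time of an approach in this run. By (a), $t\ge k+2$. Also $|\delta|$ does not decrease on $[k+1,t]$. Charge the amount $\min\{2,|\delta^t|\}$ to $S^{t-1}$, which can pay it by (b). This covers $-S^k$ unless $S^k=-2$ and $|\delta^{k+1}|=1$.

In that remaining case, assume $\delta^{k+1}=1$. Then $D^k\ge-u-\tilde u$, so

$$
-2=S^k\ge u(u-2)+\tilde u(\tilde u-2)\ge-2.
$$

Equality forces $f=-\frac32$ and $\tilde f=\frac32$. Hence $\eta^k=-1$, $\tilde\eta^k=1$ and $\delta^k=-1$, so both sequences approach at time $k$. Charge the missing unit to $S^{k-1}$.

Each term receives at most one charge of each kind. A term $S^{k-1}$ that receives the second kind has $|\delta^k|=1$. Its total charge is then at most $2$, which it can pay by (c). All negative terms are thus covered, and $\sum_kS^k\ge0$. ∎

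## References

[1] S. Zhu and B. Chen, "Distributed average consensus with bounded quantizer and unbounded input," arXiv:1602.04193, 2016.

[2] S. Zhu and B. Chen, "Quantized consensus by the ADMM: Probabilistic versus deterministic quantizers," *IEEE Trans. Signal Process.*, vol. 64, 2016. Corrections: doi:10.1109/TSP.2016.2641305. Corrected version: arXiv:1502.01053.

[3] S. Zhu, M. Hong, and B. Chen, "Quantized consensus ADMM for multi-agent distributed optimization," arXiv:1510.08736, 2015.

[4] S. Zhu and B. Chen, "Distributed detection in ad hoc networks through quantized consensus," arXiv:1612.01904, 2016.

[5] A. Kashyap, T. Başar, and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, 2007.

[6] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[7] M. El Chamie, J. Liu, and T. Başar, "Design and analysis of distributed averaging with quantized communication," arXiv:1403.4696, 2014.

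[8] F. Ceragioli, C. De Persis, and P. Frasca, "Discontinuities and hysteresis in quantized average consensus," *Automatica*, vol. 47, 2011.

[9] B. Han, X. Du, K. H. Johansson, and A. I. Rikos, "Decentralized linearized consensus ADMM with efficient quantized communication," arXiv:2607.19074, 2026.

[10] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[11] G. Tardos, "Polynomial bound for a chip firing game on graphs," *SIAM J. Discrete Math.*, vol. 1, pp. 397–398, 1988.

[12] M. Brokate and J. Sprekels, *Hysteresis and Phase Transitions*. Springer, 1996.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[14] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, 1973.
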